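# Limiting Bias of the Quantile Martingale Difference Divergence for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantile martingale difference divergence (QMDD) estimator of a central quantile subspace is justified by assuming that the retained and discarded predictors are independent. This assumption has been described as mild when the number $p$ of predictors is large. We study the estimator without it, for iid predictors with all moments finite, a uniformly random subspace, and a sample size growing as a sufficiently large power of $p$. In smooth symmetric single-index models with a nonzero quadratic signal, the trace correlation tends to $1+\kappa_4/6-\kappa_3^2$, truncated to $[0,1]$, where $\kappa_3$ and $\kappa_4$ are the skewness and excess kurtosis. For every such non-normal predictor law we construct a fixed single-index model in which a bias persists. For every non-normal sub-Gaussian law, a link adjusted slightly to the index makes the estimate nearly orthogonal to the truth. We also find the limit in multi-index models with a nonzero linear signal and a definite quadratic signal.

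*Key words and phrases:* Central quantile subspace, Cumulant, Dimension reduction, High dimension, Inconsistency.

## 1. Introduction

Sufficient dimension reduction (Li 1991) replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations $\mathbf B^\top\mathbf X$ that retain the information about a response $Y$. When only the $\tau$-th conditional quantile matters, the target is the central quantile subspace (Luo et al. 2014), the smallest $\mathrm{span}(\mathbf B)$ such that this quantile is a function of $\mathbf B^\top\mathbf X$. Kong & Xia (2014) and Christou (2019) estimate it by smoothing. Lee & Hilafu (2022) avoid smoothing by minimizing the QMDD between $Y$ and the discarded predictors. Their consistency theorem assumes

$$\mathbf B^\top\mathbf X\ \perp\!\!\!\perp\ \mathbf B_0^\top\mathbf X,\tag{1.1}$$

where $(\mathbf B,\mathbf B_0)$ is an orthogonal matrix.

Standard normal predictors satisfy (1.1). For other predictors, Lee & Hilafu follow Sheng & Yin (2013, 2016) in suggesting that it may hold asymptotically as $p$ grows. There is a strong precedent for such an argument. Under suitable moment and density bounds, the first two conditional moments of $\mathbf X$ given $\mathbf B^\top\mathbf X$ approach their normal counterparts for most $\mathbf B$ (Hall & Li 1993, Leeb 2013, Steinberger & Leeb 2018). This justifies moment-based methods for many non-normal designs.

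In this paper, we ask how far the QMDD estimator can be justified in the same way. We take iid predictors with all moments finite and a uniformly random $\mathbf B$. Under the smoothness and sample size conditions of Section 2, we obtain the following.

1. In a single-index model with a nonzero linear signal, (1.1) can be dropped as $p\to\infty$ (Theorem 4).
2. In symmetric single-index models with a nonzero quadratic signal, and in a class of multi-index models, the limiting bias is an explicit function of the skewness and kurtosis (Theorems 1 and 4).
3. Every non-normal law produces a limiting bias in some fixed smooth single-index model (Theorem 2).
4. For every non-normal sub-Gaussian law, however close to normal, the trace correlation can be made arbitrarily small by links that depend on $\mathbf B$ and converge to a fixed link (Theorem 3).

The closest earlier analyses expand distance and kernel statistics in high dimension to study the power of tests (Zhu et al. 2020, Yan & Zhang 2023). Like them and El Karoui (2010), we begin with a Taylor expansion of the kernel. To locate a minimizer, we need an expansion that is uniform over projections and identifies the joint effect of all the cumulants. Liu & Ruan (2024) give counterexamples in fixed dimension for a different procedure, feature selection by maximizing kernel dependence. We are not aware of an earlier determination of the limiting minimizer of the criteria studied here.

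Section 2 reviews QMDD and fixes the setting. Sections 3 and 4 treat single-index and multi-index models, Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary material that follows.

We use the following notation. The truncation of $t$ to $[0,1]$ is $[t]_0^1$. The coefficient of $z^jw^l$ in a formal power series $f$ is $[z^jw^l]f$. The vector $Z$ is standard normal in $\mathbb R^d$. Unless stated otherwise, limits are taken as $p\to\infty$ with $d$ and $\tau\in(0,1)$ fixed.

## 2. Review of QMDD

Let $y_\tau$ be the unconditional $\tau$-th quantile of $Y$, and put $\xi=\mathbf 1(Y\le y_\tau)-\tau$. We describe a candidate $d$-dimensional subspace by the projection $\mathbf Q$ onto its orthogonal complement. With primes on random variables denoting an independent copy, define

$$G(\mathbf Q)=\mathbb E\left[\xi\xi'\,\varphi\left(\frac{\|\mathbf Q(\mathbf X-\mathbf X')\|^2}{2p}\right)\right].\tag{2.1}$$

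For $\varphi(t)=-\sqrt t$, this is the QMDD of $Y$ given $\mathbf{QX}$, divided by $\sqrt{2p}$. It is then nonnegative, and it vanishes exactly when $\mathbb E(\xi\mid\mathbf{QX})=0$ (Shao & Zhang 2014). Given $n$ iid observations, the estimator of Lee & Hilafu minimizes

$$\widehat G(\mathbf Q)=-\frac{1}{n^2\sqrt{2p}}\sum_{i,j=1}^n\widehat\xi_i\widehat\xi_j\|\mathbf Q(\mathbf X_i-\mathbf X_j)\|,$$

where $\widehat\xi_i$ uses the empirical quantile in place of $y_\tau$. We measure accuracy by the trace correlation

$$R=1-\mathrm{tr}(\mathbf B^\top\mathbf Q\mathbf B)/d,$$

which is one at $\mathrm{span}(\mathbf B)$ and zero at any subspace orthogonal to it.

**Condition 1.** (C1) The coordinates $x_1,\dots,x_p$ of $\mathbf X$ are iid from a fixed law with mean zero, variance one and all moments finite. Its cumulants are $\kappa_j$, and $\Lambda(t)=\sum_{j\ge2}\kappa_jt^j/j!$ is regarded as a formal series.

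(C2) The matrix $\mathbf B$ is uniform on the $p\times d$ semi-orthogonal matrices and independent of $\mathbf X$. Given $\mathbf B$, we have $P(Y\le y\mid\mathbf X)=F(y\mid U)$, where $U=\mathbf B^\top\mathbf X$ and $F$ is continuous in $y$.

(C3) The function $\varphi$ is continuous on $[0,\infty)$, has at most polynomial growth, and is analytic near one, with $\varphi_1:=\varphi'(1)<0<\varphi_2:=\varphi''(1)$.

Expectations and sampling are conditional on $\mathbf B$, while statements in probability include the randomness of $\mathbf B$. Put

$$\omega=|\varphi_1|/(2\varphi_2).$$

For QMDD, $\omega=1$. Condition (C3) also covers Gaussian and Laplace kernels with bandwidth proportional to $\sqrt p$.

**Condition 2.** The function $F$ does not depend on $p$ or $\mathbf B$, and $\mathbb EF(y\mid Z)=\tau$ has a unique solution $y_*$. For $y$ in a neighborhood of $y_*$, every derivative $\partial_u^\alpha F(y\mid u)$ exists, is jointly continuous, and is bounded by a polynomial in $\|u\|$ uniformly in $y$.

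**Definition 1.** A possibly random sequence $\mathbf Q_p$ is a *minimizer of order $k$* if $G(\mathbf Q_p)\le\min G+o_P(p^{-k})$.

Population minimizers have every order. The next result transfers our theorems to the sample estimator.

**Proposition 1.** *Assume (C1) and (C2), and let $\varphi(t)=-\sqrt t$. If $n/p^{2k+1}\to\infty$, then any minimizer of $\widehat G$ is a minimizer of order $k$.*

## 3. Single-Index Models

Throughout this section, $d=1$.

### 3.1 The Limiting Criterion

Let $\mathcal H$ be the Hilbert space of square-integrable functions of $Z$. Define the formal series

$$\Phi(z)=\Lambda'(zZ)=\sum_{j\ge1}\frac{\kappa_{j+1}Z^j}{j!}z^j,\qquad \Psi(z)=\mathbb E\Lambda''(zZ)-1=\sum_{j\ge1}\frac{\kappa_{j+2}\mathbb EZ^j}{j!}z^j.$$

**Definition 2.** For a unit vector $e\in\mathcal H$, the *limiting criterion of order $k$* is $L_k(e)=[z^kw^k]\varphi(1+a_e)$, where

$$a_e=\tfrac12\left\{\Psi(z)+\Psi(w)+\|\Phi(z)-\Phi(w)\|^2-\langle\Phi(z)-\Phi(w),e\rangle^2\right\}.$$

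Informally, $e$ represents the direction obtained by applying $e$ to each entry of $\sqrt p\,\mathbf B$. The true direction is $e=Z$.

Write $h(u)=F(y_\tau\mid u)-\tau$ and $c_j=\mathbb Eh^{(j)}(U)$. In the next proposition, $F$ may depend on $p$ and $\mathbf B$.

**Proposition 2.** *Assume Condition 1. Suppose that, with probability tending to one, $h$ is smooth and each derivative is bounded by a polynomial not depending on $(p,\mathbf B)$. Suppose also that*

$$c_j=o_P(p^{-(k-j)/2})\quad(1\le j<k),\qquad c_k\to^Pc_*\ne0.\tag{3.1}$$

*Then, for every minimizer of order $k$, the distance from $R$ to the compact set $\{\langle Z,e\rangle^2:e\text{ minimizes }L_k\}$ tends to zero in probability.*

The integer $k$ plays the role of the information exponent of Ben Arous et al. (2021). The signal in $G$ has order $p^{-k}$. The proof shows that the cumulants enter $G$ at this same order, so their effect is not diluted as $p$ grows.

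### 3.2 Symmetric Models

**Theorem 1.** *Assume Conditions 1 and 2, with $F(y\mid u)=F(y\mid-u)$ and $\mathbb E\partial_u^2F(y_*\mid Z)\ne0$. Every minimizer of order two satisfies*

$$R\to^P\left[1+\frac{\kappa_4}{6}-\omega\kappa_3^2\right]_0^1.$$

The limit does not depend on the link, the error law or $\tau$. In this class, QMDD recovers the direction as $p\to\infty$ if and only if $\kappa_4\ge6\kappa_3^2$.

**Remark 1.** The bias is caused by the criterion, since the direction remains recoverable from $(\mathbf X,\xi)$. In the same models, $\mathbb E(\xi\mathbf X\mathbf X^\top)-c_2\mathbf B\mathbf B^\top$ tends to zero in spectral norm, in probability; see Section S3. Thus principal Hessian directions (Li 1992), applied to $\xi$, have the correct population limit.

### 3.3 Lower Bounds for Non-Normal Predictors

Consider the models

$$Y=g(\mathbf B^\top\mathbf X)+\varepsilon,\qquad\varepsilon\sim U(0,1)\text{ independent of }(\mathbf X,\mathbf B),\tag{3.2}$$

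where $g$ is a nonconstant trigonometric polynomial with $\sup|g|<\min(\tau,1-\tau)/3$. Here $y_\tau=\tau+\mathbb Eg(U)$ and $h=\mathbb Eg(U)-g$, and Condition 2 holds if $g$ is fixed. If $x_1$ has a density that is positive on an interval, then $\mathrm{span}(\mathbf B)$ is the central quantile subspace.

For normal predictors, the population QMDD minimizer has $R=1$ in every such model and every dimension. Indeed, $\mathbb E(\xi\mid\mathbf{QX})$ vanishes if $\mathbf{QB}=0$. Otherwise it is a nonconstant trigonometric polynomial in $\mathbf B^\top\mathbf{QX}$. No other law in (C1) has this property, even in the limit.

**Theorem 2.** *Assume Condition 1 with $\omega\ne1/4$, and suppose that $x_1$ is not normal. There are an integer $k$, a constant $\delta>0$ and a fixed link $g$ in (3.2) such that every minimizer of order $k$ satisfies $P(R\le1-\delta)\to1$.*

If the link may be adjusted slightly to $\mathbf B$, the error can be made almost maximal.

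**Theorem 3.** *Assume Condition 1, and suppose that $\Lambda$ has a positive and finite radius of convergence. This holds for every non-normal sub-Gaussian law. For each $\delta>0$, there are an integer $k$ and links $g_{\mathbf B}$ in (3.2) such that every minimizer of order $k$ satisfies*

$$P(R\le\delta)\to1.$$

*The links have degree at most $k$, and their coefficients converge in probability to those of a fixed nonconstant trigonometric polynomial.*

Among sub-Gaussian laws, the worst limiting trace correlation of the population QMDD minimizer over (3.2), allowing such links, is therefore one for the normal law and zero for every other law.

## 4. Multi-Index Models

Now let $d\ge1$, and define the linear and quadratic signals

$$\gamma=\mathbb E\nabla_uF(y_*\mid Z),\qquad\mathbf H=\mathbb E\nabla_u^2F(y_*\mid Z).$$

**Condition 3.** We have $\gamma\ne0$. For some $\sigma\in\{-1,1\}$, the quadratic form $\sigma\mathbf H$ restricted to $\gamma^\perp$ has positive eigenvalues $\lambda_1,\dots,\lambda_{d-1}$.

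The second requirement is empty when $d=1$. When $d=2$, it only asks that the restricted form be nonzero.

**Theorem 4.** *Assume Conditions 1–3. With $\mathbf 1_p$ the vector of ones, put*

$$\Delta=\kappa_3\,\gamma^\top\mathbf B^\top\mathbf 1_p+\tfrac12\kappa_4\,\mathrm{tr}(\mathbf H),$$

*and let $\theta\ge0$ solve $2\theta+\sum_j\min(\theta,\lambda_j)=\max(-\sigma\Delta,0)$. Every minimizer of order two satisfies*

$$R=1-\frac1d\sum_{j=1}^{d-1}\min\left(1,\frac{\theta}{\lambda_j}\right)+o_P(1).$$

*Moreover, $\Delta$ converges in distribution to $N\{\kappa_4\mathrm{tr}(\mathbf H)/2,\ \kappa_3^2\|\gamma\|^2\}$.*

**Remark 2.** For $d=1$, the theorem gives $R\to^P1$ without (1.1). For $d\ge2$, it gives $R\to^P1$ if and only if $\kappa_3=0$ and $\sigma\kappa_4\mathrm{tr}(\mathbf H)\ge0$. If $\kappa_3\ne0$, the limiting law of $R$ has an atom at $1/d$. For a positive fraction of subspaces, all but one of the directions are then lost. The limit is the same for every kernel in (C3).

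## 5. Examples

The predictor laws below are standardized. All values are exact limits for QMDD.

**Example 1.** Let $Y=(\mathbf B^\top\mathbf X)^2+\varepsilon$ with an independent standard normal error. Since $F(y\mid u)$ is strictly decreasing in $u^2$,

$$\mathbb E\partial_u^2F(y_*\mid Z)=\mathrm{cov}\{Z^2,F(y_*\mid Z)\}<0.$$

Theorem 1 gives Table 1 for every $\tau$.

Table 1: Limiting trace correlation in Example 1.

| Predictor law | $\kappa_3^2$ | $\kappa_4$ | Limit of $R$ |
|---|---|---|---|
| Normal | 0 | 0 | 1 |
| Laplace | 0 | 3 | 1 |
| Uniform | 0 | $-6/5$ | 0.80 |
| Beta(1,2) | $8/25$ | $-3/5$ | 0.58 |
| $\chi^2(\nu)$ | $8/\nu$ | $12/\nu$ | $\max(0,1-6/\nu)$ |

**Example 2.** Let $d=2$, $\tau=1/2$ and $Y=\sin U_1+\cos U_2+\varepsilon$, with an independent error $\varepsilon\sim U(-4,4)$. Then $\gamma=(-\lambda,0)^\top$ and $\mathbf H=\mathrm{diag}(0,\lambda)$, where $\lambda=e^{-1/2}/8$. By Theorem 4, $R$ converges in distribution to

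$$1-\tfrac12\left[\kappa_3W/3-\kappa_4/6\right]_0^1,\qquad W\sim N(0,1).$$

For uniform predictors, the limit is $0.9$.

## 6. Conclusion

For iid predictors and a typical subspace, a large dimension can replace (1.1) in smooth single-index models with a linear signal. In general it cannot, for any non-normal law with all moments finite. This does not contradict the consistency theorem of Lee & Hilafu, which assumes (1.1). Our results also make no claim about the estimator of Sheng & Yin, which maximizes dependence on the retained predictors.

We have not optimized the sample size in Proposition 1. We also do not know whether Theorem 3 holds with a link that does not depend on $\mathbf B$.

## Supplementary Material

### S1. Two Expansions

Let $b_i^\top$ be the rows of $\mathbf B$, and put $\zeta_i=\sqrt p\,b_i$ and $s=\sum_ib_i$. We can represent $\mathbf B$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard normal $p\times d$ matrix $\Gamma$. This shows that $s\to N(0,I_d)$ in distribution, and that the event

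$$\{\max_i\|\zeta_i\|\le\log p,\ \|s\|\le\log p\}$$

has probability tending to one. For $d=1$, it also gives $p^{-1}\sum_i\zeta_i^j\to^P\mathbb EZ^j$ and $\sum_ib_i^3=O_P(p^{-1})$.

We work on this event. The symbol $\tilde O(r)$ denotes a quantity bounded by $Cr(\log p)^C$ uniformly in $\mathbf Q$. For a formal series, it applies to each coefficient separately.

Put $h(u)=F(y_\tau\mid u)-\tau$ and $c_\alpha=\mathbb E\partial^\alpha h(U)$, so that $c_0=0$. All moments of $U=\sum b_ix_i$ and of its partial sums are bounded, by Rosenthal's inequality. Under Condition 2, the central limit theorem gives $y_\tau\to y_*$, and uniform integrability gives $c_\alpha\to\mathbb E\partial_u^\alpha F(y_*\mid Z)$. In all our applications, therefore, the derivatives of $h$ have polynomial bounds that are uniform for large $p$.

For a polynomial $f(\mathbf X,\mathbf X')$ and formal variables $z,w$ of length $d$, define

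$$\mathbb E_{z,w}f=\frac{\mathbb E[f\exp\{\sqrt p(z^\top U+w^\top U')\}]}{\mathbb E\exp\{\sqrt p(z^\top U+w^\top U')\}}$$

as a ratio of formal series. This functional factorizes over coordinates. Under it, the $i$-th coordinate of $\mathbf D=\mathbf X-\mathbf X'$ has $m$-th cumulant

$$\chi_{m,i}=\Lambda^{(m)}(\zeta_i^\top z)+(-1)^m\Lambda^{(m)}(\zeta_i^\top w)=\tilde O(1).$$

The first lemma is a version of the cumulant expansion of Stein's identity; compare Barbour (1986).

**Lemma 1.** *Suppose that $f$ has bounded degree and that the sum of the absolute values of its coefficients is bounded. For fixed $M$,*

$$\mathbb E(\xi\xi'f)=\sum_{1\le|\alpha|,|\alpha'|\le M}p^{-(|\alpha|+|\alpha'|)/2}c_\alpha c_{\alpha'}[z^\alpha w^{\alpha'}]\mathbb E_{z,w}f+\tilde O(p^{-(M+1)/2}).$$

*Proof.* First let $f$ be a monomial in the coordinates $x_i$, $i\in J$. Put $U_J=\sum_{i\in J}b_ix_i$ and

$$e_\alpha=p^{-|\alpha|/2}[z^\alpha]\mathbb E_{z,0}f=\tilde O(p^{-|\alpha|/2}).$$

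Then $\mathbb E(fe^{z^\top U_J})=(\sum_\alpha e_\alpha z^\alpha)\mathbb Ee^{z^\top U_J}$. Comparing coefficients shows that every polynomial $\pi$ of degree at most $M$ satisfies

$$\mathbb E\{\pi(U_J)f\}=\sum_{|\alpha|\le M}e_\alpha\mathbb E\partial^\alpha\pi(U_J).$$

Condition on $U-U_J$, and let $\pi$ be the Taylor polynomial of degree $M$ of $h$ at that point. The $\alpha$-th derivative of the remainder, evaluated at $U_J$, is $\tilde O(p^{-(M+1-|\alpha|)/2})$ in $L^2$. Hence

$$\mathbb E(\xi f)=\mathbb E\{h(U)f\}=\sum_{|\alpha|\le M}e_\alpha c_\alpha+\tilde O(p^{-(M+1)/2}).\tag{S.1}$$

For a monomial in $(\mathbf X,\mathbf X')$, multiply two such expansions. Summing over monomials completes the proof. ∎

Next, put $\mathbf P=I_p-\mathbf Q$ and $A=\|\mathbf{QD}\|^2/(2p)-1$. Define

$$\Phi_p(z)=p^{-1/2}\{\Lambda'(\zeta_i^\top z)\}_{i=1}^p,\qquad\Psi_p(z)=p^{-1}\sum_i\Lambda''(\zeta_i^\top z)-1,$$

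$$a_{\mathbf Q}=\tfrac12\left[\Psi_p(z)+\Psi_p(w)+\|\mathbf Q\{\Phi_p(z)-\Phi_p(w)\}\|^2\right].$$

Let $\bar a$ and $\nu$ be the mean and variance of $A$ under $\mathbb E_{z,w}$, and let $\mu=(\chi_{1,i})_i$. The usual algebraic identities for quadratic forms give

$$\bar a=a_{\mathbf Q}-\frac1{2p}\sum_iP_{ii}\chi_{2,i}=a_{\mathbf Q}+\tilde O(p^{-1}),\tag{S.2}$$

$$4p^2\nu=4\sum_i\chi_{2,i}(\mathbf Q\mu)_i^2+4\sum_iQ_{ii}\chi_{3,i}(\mathbf Q\mu)_i+\sum_iQ_{ii}^2\chi_{4,i}+2\sum_{i,l}Q_{il}^2\chi_{2,i}\chi_{2,l}.\tag{S.3}$$

**Lemma 2.** *We have $\nu=\tilde O(p^{-1})$. For each fixed polynomial $\pi$, Lemma 1 applies to $\pi(A)$, and*

$$\mathbb E_{z,w}\pi(A)=\pi(\bar a)+\tfrac12\pi''(\bar a)\nu+\tilde O(p^{-3/2})=\pi(a_{\mathbf Q})+\tilde O(p^{-1}).$$

*If $\pi$ is the Taylor polynomial of degree $2k$ of $\varphi(1+\cdot)$, then $G(\mathbf Q)=\mathbb E\{\xi\xi'\pi(A)\}+\tilde O(p^{-k-1/2})$.*

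*Proof.* Let $r_i=\sum_l|Q_{il}|/(2p)$. Since $\sum_lP_{il}^2=P_{ii}$, we have $r_i\le(1+\sqrt{pP_{ii}})/(2p)$. As $\sum_iP_{ii}=d$,

$$\sum_ir_i=O(1),\qquad\sum_ir_i^2=O(p^{-1}),\qquad\max_ir_i=O(p^{-1/2}).$$

The first bound shows that Lemma 1 applies.

For $m\ge2$, expand the $m$-th cumulant of $A$ into joint cumulants of the products $D_iD_l$, with weights $Q_{il}/(2p)$. Each joint cumulant is $\tilde O(1)$, and it vanishes unless its $m$ edges $\{i,l\}$ form a connected graph. Order the edges so that each meets an earlier one. The total absolute weight of the first two edges is $O(\sum r_i^2)$, and each further edge contributes a factor $O(\max r_i)$. The cumulant is therefore $\tilde O(p^{-m/2})$.

The same bound follows for the $m$-th central moment. Expanding $\pi$ about $\bar a$ proves the display.

At $z=w=0$, we have $\mathbb EA=-d/p$, and hence $\mathbb E|A|^m=\tilde O(p^{-m/2})$ for all $m$. By (C3), $|\varphi(1+A)-\pi(A)|\le C|A|^{2k+1}(1+|A|^C)$. This proves the last claim. ∎

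### S2. Proof of Proposition 1

The differences $\widehat\xi_i-\xi_i$ have a common sign, so

$$\sum_i|\widehat\xi_i-\xi_i|\le1+\Big|\sum_i\xi_i\Big|=O_P(\sqrt n).$$

Also, $\|\mathbf X\|\le2\sqrt p+\|\mathbf X\|\mathbf 1(\|\mathbf X\|>2\sqrt p)$, and the last term has mean $O(p^{-M})$ for every $M$. Replacing $\widehat\xi_i$ by $\xi_i$ thus changes $\widehat G$ by $O_P(n^{-1/2}+p^{-M})$, uniformly in $\mathbf Q$. The result is $1-1/n$ times a U-statistic with mean $G(\mathbf Q)=O(1)$.

For $W\sim N(0,I_p)$, we have $\|\mathbf Qx\|=\sqrt{\pi/2}\,\mathbb E|W^\top\mathbf Qx|$ and $\mathbb E\|\mathbf QW\|\le\sqrt p$. The largest deviation of this U-statistic from its mean is therefore at most a constant times the largest deviation for the kernels

$$\xi\xi'|v^\top(\mathbf X-\mathbf X')|,\qquad\|v\|\le1.$$

Write each of these U-statistics as an average, over permutations, of means of $N=\lfloor n/2\rfloor$ independent terms. Symmetrization and the contraction inequality bound the expected supremum by

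$$C\,\mathbb E\Big\|N^{-1}\sum_{j=1}^N\epsilon_j(\mathbf X_{2j}-\mathbf X_{2j-1})\Big\|=O(\sqrt{p/n}),$$

where the $\epsilon_j$ are independent random signs. Taking $M>k$ gives $\sup|\widehat G-G|=o_P(p^{-k})$. ∎

### S3. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Apply Lemmas 1 and 2 with $M=2k$ and $\pi$ the Taylor polynomial of degree $2k$. They give

$$p^kG(\mathbf Q)=\sum_{j,l=1}^{2k}p^{(k-j)/2}c_j\,p^{(k-l)/2}c_l\left\{[z^jw^l]\pi(a_{\mathbf Q})+\tilde O(p^{-1})\right\}+\tilde O(p^{-1/2}).$$

The series $a_{\mathbf Q}$ has no constant term, and its coefficients are $O_P(1)$ uniformly in $\mathbf Q$. By (3.1) and the boundedness of the $c_j$,

$$p^kG(\mathbf Q)=c_*^2[z^kw^k]\varphi(1+a_{\mathbf Q})+o_P(1)$$

uniformly in $\mathbf Q$.

Write $\mathbf Q=I_p-\beta\beta^\top$ and $v_j=p^{-1/2}(\zeta_i^j)_i$. The last coefficient is a fixed polynomial in $\rho=(\beta^\top v_j)_{j\le k}$ and the empirical moments of the $\zeta_i$. The criterion $L_k(e)$ is the same polynomial in $\rho=(\langle Z^j,e\rangle)_{j\le k}$ and the moments of $Z$.

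For $p>k$, the first vector $\rho$ ranges over the image of the closed unit ball of $\mathbb R^k$ under $\Sigma_p^{1/2}$, where $\Sigma_p=(v_j^\top v_l)$. The second ranges over its image under $\Sigma^{1/2}$, where $\Sigma=(\mathbb EZ^{j+l})$. Since $\Sigma_p\to^P\Sigma$, the criteria converge uniformly as functions on this ball. By compactness, approximate minimizers approach the set of limiting minimizers. Finally, $v_1=\mathbf B$, so $R=\rho_1^2$. ∎

*Proof of Theorem 1.* The function $h'$ is odd, so $\mathbb Eh'(Z)=0$. Replace the $x_i$ by independent standard normal variables one at a time, as in Lindeberg's argument. Taylor's theorem gives

$$c_1=\frac{\kappa_3}{6}\sum_ib_i^3\,\mathbb Eh^{(4)}(U^{(i)})+O\Big(\sum_ib_i^4\Big),$$

where $U^{(i)}$ is the $i$-th hybrid sum with its $i$-th term omitted. The same replacement gives $\mathbb Eh^{(4)}(U^{(i)})=\mathbb Eh^{(4)}(Z)+\tilde O(p^{-1/2})$. Hence

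$$c_1=O\Big(\Big|\sum_ib_i^3\Big|\Big)+\tilde O(p^{-1})=o_P(p^{-1/2}),$$

and (3.1) holds with $k=2$.

Put $\rho_j=\langle Z^j,e\rangle$ and $t=1-\rho_1^2$. The series $a_e$ has no linear part. Its quadratic part is $\kappa_4(z^2+w^2)/4+t(z-w)^2/2$, and $[z^2w^2]a_e=-\kappa_3^2(3-\rho_2^2)/4$. Thus

$$L_2(e)=\frac{|\varphi_1|}{4}\kappa_3^2(3-\rho_2^2)+\frac{\varphi_2}{4}\left\{2t^2+(t+\kappa_4/2)^2\right\}.$$

Since $Z\perp Z^2$ and $\|Z^2\|^2=3$, the largest value of $\rho_2^2$ for a given $t$ is $3t$. After this substitution, the derivative in $t$ is

$$\tfrac32\varphi_2\left(t+\kappa_4/6-\omega\kappa_3^2\right).$$

The unique optimal value is $t=[\omega\kappa_3^2-\kappa_4/6]_0^1$, and Proposition 2 applies. ∎

For Remark 1, (S.1) gives $\mathbb E(\xi x_ix_l)=c_2b_ib_l+\tilde O(p^{-3/2})$ for $i\ne l$, and $\mathbb E(\xi x_i^2)=\tilde O(p^{-1/2})$. The error in spectral norm is therefore $\tilde O(p^{-1/2})$.

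### S4. Proof of Theorem 2

The normal law is determined by its moments, so there is a smallest $r\ge3$ with $\kappa_r\ne0$. We first find $k\le r$ such that $\pm Z$ does not minimize $L_k$. Note that $L_k(e)=L_k(-e)$, and that we may compute modulo $(z^{k+1},w^{k+1})$.

*Case 1: $r=3$ and $\kappa_4=0$.* Take $k=2$. The optimal $t$ in Section S3 is positive.

*Case 2: $r$ is even, or $r=3$ and $\kappa_4\ne0$.* Take $k=r-1$ or $k=3$, respectively. Then $k$ is odd and $\kappa:=\kappa_{k+1}\ne0$. Put $\varrho=k!!/k!$. Let $e_1$ be the normalized Hermite polynomial of degree $k$, and consider $e=Z\cos\vartheta+e_1\sin\vartheta$. We have

$$\langle\Phi(z)-\Phi(w),Z\rangle=z-w+\kappa\varrho(z^k-w^k),\qquad\langle\Phi(z)-\Phi(w),e_1\rangle=\frac{\kappa(z^k-w^k)}{\sqrt{k!}}.$$

The derivative of $a_e$ at $\vartheta=0$ is minus the product of these expressions, and all its terms have degree at least $k+1$. Through degree $k-1$, the series $a_Z$ equals $\kappa\varrho(z^{k-1}+w^{k-1})/2$. The derivative of $L_k$ at $\vartheta=0$ is therefore

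$$-\frac{\kappa}{\sqrt{k!}}[z^kw^k]\Big\{\varphi_1+\frac{\varphi_2\kappa\varrho}{2}(z^{k-1}+w^{k-1})\Big\}\{z-w+\kappa\varrho(z^k-w^k)\}(z^k-w^k).$$

This equals $\kappa^2\varrho(2\varphi_1+\varphi_2)/\sqrt{k!}$, which is nonzero because $\omega\ne1/4$.

*Case 3: $r\ge5$ is odd.* Take $k=r-1$, which is even. Put $\varsigma=\kappa_r\|Z^k\|/k!$ and $e=\sqrt{1-t}\,Z+\sqrt t\,Z^k/\|Z^k\|$. For a constant $C_0$ not depending on $t$,

$$a_e=C_0(z^k+w^k)+\tfrac12\left\{\sqrt t\,(z-w)-\sqrt{1-t}\,\varsigma(z^k-w^k)\right\}^2.$$

The cross term has odd degree $k+1$, and all other terms have even degree. It would have to occur twice in a term of even degree, so it cannot contribute in degree $2k$. Consequently,

$$L_k(e)=L_k(Z)+\varphi_1\varsigma^2t+O(t^{k/2}).$$

Since $k\ge4$, this is less than $L_k(Z)$ for small $t>0$.

In each case, the compact set in Proposition 2 excludes one. It remains to find a fixed link satisfying (3.1).

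*Construction of the link.* Here $\mathrm i=\sqrt{-1}$. The $j$-th derivative of $e^{\mathrm ilu}$ has normal expectation $(\mathrm il)^je^{-l^2/2}$. Solving a Vandermonde system and taking real parts proves the following fact.

> (V) A real trigonometric polynomial $g$ of degree at most $K$ can be given any prescribed real values $\mathbb Eg^{(j)}(Z)$, $1\le j\le K$.

Put $M=2k+2$ and $K=2kM+k$. Choose $g$ so that, among these $K$ values, only $\mathbb Eg^{(k)}(Z)$ is nonzero. Rescale $g$ to satisfy the bound in (3.2). For each fixed frequency $t$,

$$\log\mathbb Ee^{\mathrm itU}=-\frac{t^2}{2}+\sum_{l=r}^M\frac{\kappa_l(\mathrm it)^l}{l!}\sum_ib_i^l+\tilde O(p^{-k-1/2}).$$

Each sum $\sum_ib_i^l$ is $\tilde O(p^{-1/2})$. Expanding the exponential to order $2k$ gives

$$\mathbb Ee^{\mathrm itU}=e^{-t^2/2}\Big\{1+\sum_{l=r}^{2kM}\delta_l(\mathrm it)^l\Big\}+o(p^{-k}),$$

where the $\delta_l$ do not depend on $t$. Hence, for $1\le j\le k$,

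$$-c_j=\mathbb Eg^{(j)}(Z)+\sum_{l=r}^{2kM}\delta_l\,\mathbb Eg^{(j+l)}(Z)+o(p^{-k}).$$

The sum vanishes because $k<j+l\le K$. Thus (3.1) holds, and Proposition 2 completes the proof. ∎

### S5. Proof of Theorem 3

The moment generating function of a centered sub-Gaussian law is entire and bounded by $e^{C|t|^2}$. Thus $\Lambda$ has a positive radius of convergence. If the radius were infinite, the bound $\mathrm{Re}\,\Lambda(t)\le C|t|^2$ and the Borel–Carathéodory inequality would make $\Lambda$ quadratic. This proves the assertion about sub-Gaussian laws.

We now show that a single term dominates $L_k$ along a subsequence of orders $k$. The estimate in Step 2 is of the kind used by Bender (1975) for rapidly divergent series.

*Step 1: choice of $k$.* Let $r_0\in(0,\infty)$ be the radius of convergence of $\Lambda$. Let $\Phi_j$ and $\Psi_j$ be the coefficients of $\Phi$ and $\Psi$, and put $\ell_j=\|\Phi_j\|+|\Psi_j|$. Since $\|Z^j\|^2=2^{-j}\binom{2j}{j}j!$ and $\mathbb EZ^j\le\sqrt{j!}$,

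$$\limsup_j\left(\frac{\|\Phi_j\|}{\sqrt{j!}}\right)^{1/j}=\frac{\sqrt2}{r_0},\qquad\limsup_j\left(\frac{|\Psi_j|}{\sqrt{j!}}\right)^{1/j}\le\frac1{r_0}.\tag{S.4}$$

Put $f_j=(j!)^{1/4}$ and $t_j=(\ell_j/f_j)^{1/j}$. Infinitely many $k'$ satisfy $(\ell_{k'}/\sqrt{k'!})^{1/k'}\ge1.2/r_0$. For each of them, let $k$ maximize $t_j$ over $j\le k'$.

Since $t_{k'}\to\infty$, we have $k\to\infty$. Since $f_j^{1/j}$ is increasing, we also have $(\ell_k/\sqrt{k!})^{1/k}\ge1.2/r_0$. Along this sequence, (S.4) and the choice of $k$ give

$$|\Psi_k|=o(\ell_k),\qquad\|\Phi_k\|\sim\ell_k=t_k^kf_k,\qquad\ell_j\le t_k^jf_j\quad(j\le k).\tag{S.5}$$

*Step 2: products are negligible.* Fix $C>0$. Let $W(z)=\sum_{j\ge1}f_jz^j$, and let $S=\sum_{m\ge1}C^mW^m$ have coefficients $S_j$. The identity $S=CW+CWS$ gives

$$0\le\frac{S_j}{f_j}-C\le C\epsilon_j\max_{l<j}\frac{S_l}{f_l},\qquad\epsilon_j=\sum_{l=1}^{j-1}\binom jl^{-1/4}.$$

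For $j\ge10$, we have $\epsilon_j\le8j^{-1/4}+j\binom j5^{-1/4}$, so $\epsilon_j\to0$. By induction $S_j/f_j$ is bounded, and it therefore tends to $C$. With $V(z)=\sum_j\ell_jz^j$, (S.5) now yields

$$\sum_{m\ge2}C^m[z^k]V^m\le t_k^k(S_k-Cf_k)=o(\ell_k).\tag{S.6}$$

*Step 3: the dominant term.* Put $T=V(z)+V(w)$. Coefficientwise in absolute value, the part of $a_e$ involving $\Psi$ is bounded by $T$, and the rest is bounded by $T^2$.

In the Taylor series of $\varphi(1+a_e)$, the linear term contributes $|\varphi_1|(\|\Phi_k\|^2-\langle\Phi_k,e\rangle^2)$ to $L_k(e)$. The square of the $\Psi$ part contributes $\varphi_2\Psi_k^2/4=o(\ell_k^2)$. Because $\varphi$ is analytic at one, all remaining contributions are bounded, for some $C$, by

$$[z^kw^k]\sum_{m\ge3}C^mT^m\le\sum_{\substack{j,l\ge1\\j+l\ge3}}(2C)^{j+l}\,[z^k]V^j\,[z^k]V^l.$$

This is $o(\ell_k^2)$ by (S.6). Writing $e_k=Z^k/\|Z^k\|$, we obtain, uniformly in $e$,

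$$L_k(e)=|\varphi_1|\,\|\Phi_k\|^2\left\{1-\langle e_k,e\rangle^2+o(1)\right\}.$$

Every minimizer is thus within $o(1)$ of $\pm e_k$. Moreover, $|\langle Z,e_k\rangle|\le\sqrt{(k+1)!}/\|Z^k\|\to0$. We can therefore fix $k$ so that every minimizer of $L_k$ satisfies $\langle Z,e\rangle^2\le\delta/2$.

*Step 4: the links.* By (V), choose $g_1,\dots,g_k$ of degree at most $k$ with $\mathbb Eg_j^{(l)}(Z)=\mathbf 1(j=l)$ for $1\le j,l\le k$. As $p\to\infty$, the matrix $\{\mathbb Eg_j^{(l)}(U)\}$ tends to the identity. Hence there are coefficients $(\vartheta_1,\dots,\vartheta_k)\to(0,\dots,0,1)$ such that

$$\sum_j\vartheta_j\mathbb Eg_j^{(l)}(U)=\mathbf 1(l=k),\qquad1\le l\le k.$$

Take $g_{\mathbf B}=\epsilon\sum_j\vartheta_jg_j$ with a sufficiently small fixed $\epsilon>0$. For small $p$, or outside the event of Section S1, take $g_{\mathbf B}=\epsilon g_k$. With probability tending to one, $c_1=\dots=c_{k-1}=0$ and $c_k=-\epsilon$. Proposition 2 completes the proof. ∎

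### S6. Proof of Theorem 4

Put

$$c=\mathbb E\nabla h(U),\quad\mathbf C=\mathbb E\nabla^2h(U),\quad m=\mathbb E(\xi\mathbf X),\quad\mathbf N=\mathbf B^\top\mathbf{QB},\quad\eta=\|\mathbf Qm\|+p^{-1/2}.$$

Then $c\to\gamma$ and $\mathbf C\to\mathbf H$. Equation (S.1) gives $\|m-\mathbf Bc\|=\tilde O(p^{-1/2})$. Thus $\eta=O(1)$, and both $\mathbf{QB}c$ and $\mathbf Nc$ are $\tilde O(\eta)$ in norm.

*Step 1: expansion of the criterion.* We have exactly $\mathbb E(\xi\xi'A)=-\|\mathbf Qm\|^2/p$. Let $\pi(t)=\sum_{j=2}^4\varphi^{(j)}(1)t^j/j!$. Lemmas 1 and 2 give

$$G(\mathbf Q)=\frac{|\varphi_1|}{p}\|\mathbf Qm\|^2+\sum_{\substack{j,l\ge1\\j+l\le4}}p^{-(j+l)/2}T_{jl}+\tilde O(p^{-5/2}),$$

where

$$T_{jl}=T_{lj}=\sum_{|\alpha|=j,\,|\alpha'|=l}c_\alpha c_{\alpha'}[z^\alpha w^{\alpha'}]\mathbb E_{z,w}\pi(A).$$

Summation against $c_\alpha$ evaluates a linear form at $c$. It sends a quadratic form $z^\top\mathbf Sz$, with $\mathbf S$ symmetric, to $\mathrm{tr}(\mathbf{SC})$.

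The linear and quadratic parts of $a_{\mathbf Q}$ are

$$a_1=\frac{\kappa_3s^\top(z+w)}{2\sqrt p},\qquad a_2=q(z)+q(w)-z^\top\mathbf Nw,\qquad q(z)=\frac{\kappa_4}{4}\|z\|^2+\frac12z^\top\mathbf Nz.$$

Write $s_0=\kappa_3s^\top c/2$ and $q_0=\kappa_4\mathrm{tr}(\mathbf C)/4+\mathrm{tr}(\mathbf{NC})/2$. By Lemma 2, the cubic part of $\mathbb E_{z,w}\pi(A)$ is $\varphi_2a_1a_2+\tilde O(p^{-1})$. Its quartic part is $\varphi_2a_2^2/2+\tilde O(p^{-1/2})$. Using $\mathbf Nc=\tilde O(\eta)$, we find

$$\sqrt p\,T_{12}=\varphi_2s_0q_0+\tilde O(\eta),\qquad T_{13}=\tilde O(\eta),$$

$$T_{22}=\varphi_2\left[q_0^2+\tfrac12\mathrm{tr}\{(\mathbf{NC})^2\}\right]+\tilde O(\eta).$$

The term $T_{11}$ needs the variance correction in Lemma 2. Substitute $(zc,wc)$ for $(z,w)$, with $z$ and $w$ now scalar, and compute modulo $(z^2,w^2)$. Then

$$a_{\mathbf Q}=p^{-1/2}s_0(z+w)-\|\mathbf{QB}c\|^2zw.$$

The correction in (S.2) has no $zw$ term. Since $\pi'(0)=0$, it follows that

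$$[zw]\pi(\bar a)=\varphi_2s_0^2/p+\tilde O(\eta/p),\qquad\pi''(\bar a)\nu=\varphi_2\nu+\tilde O(\eta/p).$$

In (S.3), we have $\mathbf Q\mu=\sqrt p\,(z-w)\mathbf{QB}c$. The first two sums are therefore $\tilde O(p\eta)$, by the Cauchy–Schwarz inequality. The third sum has no $zw$ term. In the fourth, replacing $Q_{il}^2$ by $\mathbf 1(i=l)$ costs $\tilde O(1)$, because $\sum_{i,l}|Q_{il}^2-\mathbf 1(i=l)|\le3d$. Hence

$$pT_{11}=\varphi_2s_0^2+K_p+\tilde O(\eta),$$

where $K_p$ does not depend on $\mathbf Q$.

Combine these terms and replace $(c,\mathbf C)$ by $(\gamma,\mathbf H)$, using $s=O_P(1)$. Uniformly in $\mathbf Q$,

$$p^2G(\mathbf Q)=K_p+|\varphi_1|\,p\|\mathbf Qm\|^2+\frac{\varphi_2}{4}L(\mathbf N)+\tilde O(\eta)+o_P(1),\tag{S.7}$$

where

$$L(\mathbf N)=2\,\mathrm{tr}\{(\mathbf{NH})^2\}+\{\mathrm{tr}(\mathbf{NH})+\Delta\}^2\ge0.$$

*Step 2: the limiting problem.* Let $\mathcal N=\{\mathbf N:0\preceq\mathbf N\preceq I_d,\ \mathbf N\gamma=0\}$. In an eigenbasis of the form in Condition 3, every $\mathbf N\in\mathcal N$ satisfies

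$$L(\mathbf N)=2\sum_{j,l}\lambda_j\lambda_lN_{jl}^2+\Big(\sum_j\lambda_jN_{jj}+\sigma\Delta\Big)^2.$$

This is strongly convex, with a modulus that does not depend on $\Delta$. Deleting the off-diagonal entries preserves membership in $\mathcal N$ and does not increase $L$. The minimizer $\mathbf N_*$ is therefore diagonal. The first-order conditions on $[0,1]^{d-1}$ give $\lambda_j(\mathbf N_*)_{jj}=\min(\theta,\lambda_j)$, with $\theta$ as in the theorem.

*Step 3: convergence of minimizers.* For $p\ge2d$, choose a semi-orthogonal $p\times d$ matrix $\mathbf B_1$ with $\mathbf B_1^\top\mathbf B=0$. Put

$$\beta=\mathbf B(I_d-\mathbf N_*)^{1/2}+\mathbf B_1\mathbf N_*^{1/2}.$$

Then $\beta^\top\beta=I_d$, $\mathbf B^\top(I_p-\beta\beta^\top)\mathbf B=\mathbf N_*$ and $\beta\gamma=\mathbf B\gamma$. Since $\|m-\mathbf B\gamma\|\to0$, a rotation within $o(1)$ of the identity carries the direction of $\mathbf B\gamma$ to that of $m$. Rotating $\beta$ gives a projection $\mathbf Q_*$ with $\mathbf Q_*m=0$ and $\mathbf B^\top\mathbf Q_*\mathbf B=\mathbf N_*+o(1)$.

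The term $\tilde O(\eta)$ in (S.7) is at most $|\varphi_1|p\|\mathbf Qm\|^2/2+o(1)$ in absolute value. Comparing a minimizer of order two with $\mathbf Q_*$ therefore yields

$$\frac{|\varphi_1|}{2}p\|\mathbf Qm\|^2+\frac{\varphi_2}{4}L(\mathbf N)\le\frac{\varphi_2}{4}L(\mathbf N_*)+o_P(1).$$

Since $L(\mathbf N_*)\le\Delta^2=O_P(1)$, we obtain $\|\mathbf Qm\|\to^P0$, and hence $\mathbf N\gamma\to^P0$. Thus $\mathbf N$ is within $o_P(1)$ of its compression to $\gamma^\perp$, which lies in $\mathcal N$. Strong convexity then gives $\mathbf N-\mathbf N_*\to^P0$.

The formula for $R=1-\mathrm{tr}(\mathbf N)/d$ follows. The limit of $\Delta$ follows from $s\to N(0,I_d)$. ∎
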